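# Minimax Regret of Task Redirection When Requests Come by a Poisson Flow of Random Intensity

Claude

*Autonomous unpublished manuscript*

*Abstract*—We study the server problem of Nazin, Anulova, and Tremba. Requests with $n$ tasks come by a Poisson flow of random intensity. On average at most $m\le1$ tasks of a request may be redirected, and only the costs of the retained tasks are observed. The costs are nonnegative, independent of each other and of the flow, and have second moments at most $\sigma^2$. Let $X_T$ count the requests and put $S_T=\max_t(\mathbb E\min\{X_T,t\})^2/t$. We prove that the minimax regret has order $m\sigma\sqrt{S_T\ln n}$ whenever $S_T\ge\ln n$. One algorithm attains this order without knowing the flow. For a known law of the flow, the exact coefficient is $\sqrt2$ as $n$ and $S_T/\ln n$ grow, provided that $m\to0$, or that $m$ stays away from 1 and the mean intensity is at least a fixed fraction of its upper bound. Examples show that mirror descent can lose a factor of order $\sqrt{n/\ln n}$, and that our upper bound fails for costs of both signs.

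## I. INTRODUCTION

Mirror descent [2], [3] guarantees a regret of square-root order in the number of observations. Nazin, Anulova, and Tremba [1] extended this guarantee to losses arriving by a Poisson flow with random intensity $\lambda_t\le\bar\lambda$. Their application is a server that redirects on average $m<1$ of the $n$ tasks in a request. Their bound has order $mG\sqrt{(\bar\lambda T+1)\ln n}$, where $G^2$ bounds the mean square $\ell_\infty$-norm of the stochastic gradient. We determine how far this bound for the server can be lowered.

The closest later results concern prediction with expert advice. For $t$ rounds, regret $O(\sqrt{t\ln n})$ is known for bounded losses when the chosen action is the only unobserved one [4], and for losses with bounded second moments under full observation [5]. The bounded i.i.d. case is analyzed in [6], [7]. For a random horizon and a special class of adversarial losses, Luo and Schapire [8] showed that the minimax regret is the average of its fixed-horizon values.

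Averaging a fixed-horizon bound gives $\mathbb E\sqrt{X_T}$ in place of $\sqrt{\bar\lambda T}$. For the server, the correct quantity turns out to be $\sqrt{S_T}$, which can remain bounded while $\mathbb E\sqrt{X_T}$ tends to infinity. Section III gives matching lower and upper bounds. The upper bounds rest on a monotonicity property of product weights built from a Poisson sample of nonnegative variables. Section IV contains examples, and all proofs are in the Appendix.

## II. PROBLEM STATEMENT

### A. Server Model and Notation

Requests arrive at the jump times of a counting process $X_t$. The $i$-th request contains tasks of types $j=1,\dots,n$, $n\ge2$, with costs $\eta_j(i)$. Write

$$\mu_j=\mathbb E\eta_j(i),\qquad \mu^*=\max_j\mu_j,\qquad \Delta_j=\mu^*-\mu_j .$$

Before request $i$ the server chooses a control $\theta(i-1)$ in

$$\Theta=\Big\{\theta\in\mathbb R^n_+:\ \sum_j\theta_j\le m\Big\},\qquad 0<m\le1 .$$

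In the notation of [1], $m=\delta n$. Task $j$ is redirected with probability $\theta_j(i-1)$, by an independent coin. The other tasks are processed, and their costs become known. We denote the unit vectors by $e_j$ and absolute constants by $C$.

### B. Control Problem Setup

A strategy may be randomized and may use all past observations and arrival times. Its regret on the horizon $T$ is

$$\mathcal R_T=\mathbb E\sum_{i=1}^{X_T}\big(m\mu^*-\langle\theta(i-1),\mu\rangle\big).$$

This is the excess of the expected processing cost over that of the best static control. For a given law of the flow, $\mathcal R_T^*$ denotes the infimum over strategies of the supremum of $\mathcal R_T$ over cost distributions satisfying A1 and A2 below.

### C. Assumptions

A1. The costs $\eta_j(i)$ are nonnegative and mutually independent, and their laws depend only on $j$.

A2. $\mathbb E\eta_j(i)^2\le\sigma^2$ for every $j$, with $\sigma$ known.

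A3. $X$ is a Poisson process with random non-anticipating intensity in $(0,\bar\lambda]$. It is independent of the costs and of the server's randomization.

Put $\Lambda=\bar\lambda T$. As noted in [1], $X_T$ is stochastically dominated by a Poisson variable with mean $\Lambda$.

**Definition 1:** The *effective number of requests* is

$$S_T=\max_{t=1,2,\dots}\frac{M(t)^2}{t},\qquad M(t)=\mathbb E\min\{X_T,t\}.$$

Let $X_T'$ be an independent copy of $X_T$. The Cauchy–Schwarz inequality and the bound $\min\{x,x'\}\le\sqrt{xx'}$ give

$$S_T\le\sum_{i\ge1}\mathbb P(X_T\ge i)^2=\mathbb E\min\{X_T,X_T'\}\le\big(\mathbb E\sqrt{X_T}\big)^2\le\Lambda. \tag{1}$$

## III. PRODUCT WEIGHTS METHOD (ALGORITHM)

### A. Algorithm for an Unknown Flow

Divide all costs by $\sigma$. Put $c=\sqrt{2\ln n}$ and $s_k=2^kc$, and start with any pair $\{a,b\}$ of types. Stage $k=0,1,\dots$ has three steps.

1. Draw a Poisson number $N_k$ with mean $s_k^2$. Run $B_k=\max\{N_k,\lceil s_k^2\rceil\}$ rounds of two requests each, using control $me_a$ for the first request and $me_b$ for the second. In round $l$, form a complete cost vector $\zeta(l)$ by taking coordinate $a$ from the second request and the other coordinates from the first.

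2. For each set $A$ of one or two types, let $\zeta_A(l)$ be the average of $\zeta_j(l)$ over $j\in A$, and put
$$Y_A=\prod_{l\le N_k}\big(1+2^{-k}\zeta_A(l)\big).$$
Draw the pair for the next stage with probabilities proportional to $Y_A$, $|A|=2$.

3. Let $J$ maximize $Y_j$ over single types, and put $H=c^{-2}\ln\big(Y_J/\max_{j\ne J}Y_j\big)$. If $H\ge2$, use control $me_J$ for the next $\lceil s_k^2H^4\rceil$ requests.

The algorithm uses neither $T$ nor the arrival times. The products $Y_A$ are the weights of the Prod algorithm [9], computed here from a sample of Poisson size.

### B. Monotonicity Property of the Weights

Let $\zeta=(\zeta_a)_{a\in\mathcal A}$ be a finite random vector with nonnegative, possibly dependent coordinates and $\mathbb E\zeta_a^2\le1$. Put $\nu_a=\mathbb E\zeta_a$, $\nu^*=\max_a\nu_a$, and $D_a=\nu^*-\nu_a$. Let $\zeta(l)$ be independent copies of $\zeta$, and let $N(s)$ be an independent Poisson number with mean $s^2$. For $c,s>0$ define

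$$Y_a(s)=\prod_{l\le N(s)}\Big(1+\frac cs\zeta_a(l)\Big),\qquad \Psi(s)=\mathbb E\ln\sum_aY_a(s)-cs\nu^* .$$

**Proposition 1:** The function $\Psi$ is nonincreasing, and $-c^2/2\le\Psi\le\ln|\mathcal A|$. Moreover, let $\hat Y_a$ be any positive random weights and $\hat p_a=\hat Y_a/\sum_b\hat Y_b$. Then for $0<s'<s$,

$$c(s-s')\,\mathbb E\langle\hat p,D\rangle\le\Psi(s')-\Psi(s)+2\,\mathbb E\max_a\big|\ln\hat Y_a-\ln Y_a(s)\big|. \tag{2}$$

Thus the errors at all time scales are charged to one bounded monotone function.

### C. Main Results

Assumptions A1–A3 hold throughout this subsection.

**Theorem 1 (lower bound):** For every integer $t\ge\ln n$,

$$\mathcal R_T^*\ge\frac{m\sigma}{30}\sqrt{\frac{\ln n}{t}}\;M(t). \tag{3}$$

Along any sequence of problems with $n\to\infty$ and $S_T/\ln n\to\infty$,

$$\mathcal R_T^*\ge(1-o(1))\,m\sigma\sqrt{2S_T\ln n}. \tag{4}$$

Both bounds hold even if the server observes all costs and is told all arrival times in advance.

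**Theorem 2 (unknown flow):** Let $r_i=\mathbb E\big(m\mu^*-\langle\theta(i-1),\mu\rangle\big)$ for the algorithm of Section III-A. Then

$$\sum_{i=1}^\infty\frac{r_i}{\sqrt i}\le Cm\sigma\sqrt{\ln n}. \tag{5}$$

Consequently $\mathcal R_T\le Cm\sigma\sqrt{S_T\ln n}$ for every flow and every $T$.

**Theorem 3 (explicit coefficient):** Let $m<1$. Then

$$\mathcal R_T^*\le m\sigma\sqrt{\frac{2(S_T+1)\ln n}{1-m}}, \tag{6}$$

and for every $\varepsilon\in(0,1/2]$,

$$\mathcal R_T^*\le m\sigma\left[\frac{\sqrt{2S_T\ln n}}{(1-\varepsilon)^3}+\frac{9\,\mathbb E\sqrt{X_T}}{\varepsilon^2\sqrt{1-m}}\right]. \tag{7}$$

The strategies in Theorem 3 come from the minimax theorem and depend on the law of $X_T$.

**Corollary 1:**

(i) For every flow, both $\mathcal R_T^*$ and the worst-case regret of the algorithm are within absolute constant factors of
$$m\sigma\max_{t\ge\ln n}M(t)\sqrt{(\ln n)/t},$$
where $t$ is an integer. If $S_T\ge\ln n$, this expression equals $m\sigma\sqrt{S_T\ln n}$.

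(ii) Let $n\to\infty$ and $S_T/\ln n\to\infty$. Suppose either that $m\to0$, or that $m\le1-\kappa$ and $\mathbb EX_T\ge\kappa\Lambda$ for a fixed $\kappa>0$. Then
$$\mathcal R_T^*=(1+o(1))\,m\sigma\sqrt{2S_T\ln n}.$$

**Remark 1:** The proof of (6) does not use independence between types. If all costs are observed, it gives (6) without the factor $1-m$. Together with (4), this determines the asymptotic minimax regret of the i.i.d. experts problem with nonnegative gains satisfying A2, whenever $n\to\infty$ and $S_T/\ln n\to\infty$.

## IV. EXAMPLES

### A. Influence of the Flow

For the constant intensity $\bar\lambda$ we have $S_T\sim\Lambda$ as $\Lambda\to\infty$. For the parameters simulated in [1], namely $n=100$, $m=0.4$, $\Lambda=2000$, inequalities (1) and (6) give $\mathcal R_T^*\le71\sigma$.

Now let the intensity be a random constant $\lambda$. If $\lambda$ is uniform on $(0,\bar\lambda]$, then

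$$S_T\sim\Lambda\max_{0\le x\le1}x(1-x/2)^2=8\Lambda/27,$$

whereas $(\mathbb E\sqrt{X_T})^2\sim4\Lambda/9$. So averaging the fixed-horizon values gives the wrong coefficient.

It can also give the wrong order. Let $\mathbb P(\lambda T>x)=x^{-1/2}$ for $1\le x<\Lambda$. Then $M(t)\le\mathbb E\min\{\lambda T,t\}\le2\sqrt t$, so $S_T\le4$ and the regret is $O(m\sigma\sqrt{\ln n})$ however large $\Lambda$ is. The three larger quantities in (1) have orders $\ln\Lambda$, $\ln^2\Lambda$, and $\Lambda$.

### B. Mirror Descent

Let $O_j(i)$ indicate that task $j$ of request $i$ was retained. The algorithm of [1] takes $\theta(i)$ to maximize $\langle z(i),\theta\rangle-\beta_iV(\theta)$ over $\Theta$, where

$$z_j(i)=\sum_{l\le i}\frac{O_j(l)\,\eta_j(l)}{1-\theta_j(l-1)} .$$

Under A2, the constant $G^2$ in its bound can have order $n\sigma^2$. The next result shows that the algorithm really suffers this loss.

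**Proposition 2:** Let $m<1$, let the intensity equal $\bar\lambda$, and let $\Lambda\ge n\ge16$. There are costs satisfying A1 and A2 for which

$$\mathcal R_T\ge m\sigma\sqrt{n\Lambda}/700$$

for every permutation-invariant proxy function $V$ and every positive sequence $\beta_i$.

### C. Costs of Both Signs

Nonnegativity cannot be dropped from Theorems 2 and 3.

**Proposition 3:** Replace nonnegativity of the costs in A1 by nonnegativity of their means. For every $n\ge2$ there is a flow satisfying A3, for a suitable $\bar\lambda$, such that $S_T\le36$ and every strategy has worst-case regret at least $m\sigma\lfloor\log_2n\rfloor/40$.

For the same flow and nonnegative costs, the minimax regret is $O(m\sigma\sqrt{\ln n})$.

## APPENDIX

By scaling, take $\sigma=1$. The regret of one request is then at most $m$.

### Proof of Proposition 1

Put $Z_a(s)=e^{-cs\nu_a}Y_a(s)$, so that $\mathbb EZ_a(s)=1$. We first show that for all positive numbers $b_a$,

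$$s\mapsto\mathbb E\ln\sum_ab_aZ_a(s)\quad\text{is nonincreasing.} \tag{8}$$

We interpolate between two Poisson samples, a device used for partition functions in [10]. Fix $s_0<s_1$ and put $\gamma_q=c/s_q$, $q=0,1$. For $x=(x_0,x_1)\in\mathbb R_+^2$, take two independent samples $\zeta^q(l)$ with independent Poisson sizes $N^q$ of means $x_q$. Define

$$Z_a^x=\prod_{q=0,1}e^{-x_q\gamma_q\nu_a}\prod_{l\le N^q}\big(1+\gamma_q\zeta_a^q(l)\big),\qquad h(x)=\mathbb E\ln\sum_ab_aZ_a^x .$$

Given $N^0$ and $N^1$, the expected logarithm grows at most linearly in these numbers and has bounded derivatives in $x$. Hence the Poisson series for $h$ may be differentiated term by term.

Let $p$ be the probability vector proportional to $(b_aZ_a^x)$, and let $\xi=\langle p,\zeta\rangle\ge0$ with a fresh copy of $\zeta$. Differentiating the Poisson probabilities adds one sample point, and differentiating the exponential factor gives $-\gamma_q\langle p,\nu\rangle$. Therefore

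$$s_q^2\,\frac{\partial h}{\partial x_q}=s_q^2\,\mathbb E\big[\ln(1+\gamma_q\xi)-\gamma_q\xi\big]=-c^2\,\mathbb E\int_0^1\frac{\xi^2v\,dv}{1+v\gamma_q\xi}.$$

Since $\gamma_1<\gamma_0$ and $\xi\ge0$, this expression is no larger for $q=1$ than for $q=0$. So $h$ does not increase along the segment from $(s_0^2,0)$ to $(0,s_1^2)$, which proves (8).

Now $\Psi(s)=\mathbb E\ln\sum_ae^{-csD_a}Z_a(s)$. This is nonincreasing by (8), and at most $\ln|\mathcal A|$ by Jensen's inequality. Keeping only a term with $D_a=0$ gives

$$\Psi(s)\ge s^2\,\mathbb E\big[\ln(1+c\zeta_a/s)-c\zeta_a/s\big]\ge-c^2/2 .$$

Finally, put $d=\max_a|\ln\hat Y_a-\ln Y_a(s)|$. Replace $Y$ by $\hat Y$, apply Jensen's inequality with weights $\hat p$, and replace back. This gives

$$\ln\sum_aY_a(s)e^{c(s-s')D_a}\ge\ln\sum_aY_a(s)+c(s-s')\langle\hat p,D\rangle-2d .$$

The left side has expectation $cs\nu^*+\mathbb E\ln\sum_ae^{-cs'D_a}Z_a(s)$, which is at most $cs\nu^*+\Psi(s')$ by (8). Inequality (2) follows. □

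### Proof of Theorem 1

We use the Hölder argument behind Arimoto's strong converse [11]. Fix an integer $t\ge1$, $\gamma\in(0,1)$, and $\alpha\in(1,2]$, and condition on the flow. All costs take the values $0$ and $\gamma^{-1/2}$. Under $\mathbb P_0$, the positive value has probability $\gamma(1-\gamma)$ for every type. Under $\mathbb P_j$, this probability is raised to $\gamma$ for type $j$. Then A1 and A2 hold, and under $\mathbb P_j$ all other types have gap $\Delta=\gamma^{3/2}$.

The likelihood ratio $\ell$ of one observation of type $j$ satisfies $\ell\ge1-\gamma$ and $\mathbb E_0(\ell-1)^2\le\Delta^2/(1-\gamma)^2$. Taylor's formula for $x^\alpha$ on $[1-\gamma,\infty)$ gives

$$\mathbb E_0\ell^\alpha\le\exp\frac{\alpha(\alpha-1)\Delta^2}{2(1-\gamma)^3}.$$

For $i\le t$, the numbers $\pi_j=\theta_j(i-1)/m$ lie in $[0,1]$, sum to at most 1, and depend on fewer than $t$ cost vectors. Change measure to $\mathbb P_0$ and apply Hölder's inequality jointly in the data and in a uniform index $j$:

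$$\frac1n\sum_j\mathbb E_j\pi_j\le P:=\exp\left\{\frac{\alpha-1}{\alpha}\left(\frac{\alpha t\Delta^2}{2(1-\gamma)^3}-\ln n\right)\right\}.$$

Under $\mathbb P_j$, the regret of request $i$ is at least $m\Delta(1-\pi_j)$. Summing over $i\le\min\{X_T,t\}$ yields

$$\mathcal R_T^*\ge m\Delta(1-P)M(t).$$

For (3), take $\alpha=2$ and $\Delta=\frac18\sqrt{(\ln n)/t}$. Then $\gamma\le1/4$ and $P\le n^{-13/27}<0.72$.

For (4), let $t$ attain the maximum in Definition 1. Since $M(t)\le t$, we have $t\ge S_T$. Fix $\varepsilon\in(0,1)$ and take $\alpha=1+\varepsilon$ and $\Delta=(1-\varepsilon)\sqrt{2(\ln n)/t}$. Then $\gamma\to0$ and $\alpha(1-\varepsilon)^2<1$, so $P\to0$. It remains to let $\varepsilon\to0$. □

### Proof of Theorem 2

Number the types so that $0=\Delta_1\le\Delta_2\le\cdots$. Give request $i$ the weight $i^{-1/2}$. Any $q$ consecutive requests have total weight at most $2\sqrt q$. We also use the elementary bound

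$$\sum_{k\ge0}\min\{2^kx,(2^kx)^{-1}\}\le4,\qquad x>0. \tag{9}$$

By A1, the vectors $\zeta(l)$ of a stage are independent copies of the cost vector, independent of the past and of $N_k$. At stage $k$ write $F_j=2^k\Delta_j$. The inequality $(1+y)/(1+x)-1\le y-x+x^2$ for $x,y\ge0$ and the Poisson generating function give

$$\mathbb E\frac{Y_j}{Y_1}\le\exp\big\{s_k^2\big(-2^{-k}\Delta_j+4^{-k}\big)\big\}=n^{2-2F_j}. \tag{10}$$

*Cost of step 3.* If $J=j\ne1$, then $n^{2H}\le Y_j/Y_1$. For $H\ge2$ we have $H^2\le4n^{2H-4}$. Hence (10) implies

$$\mathbb E\big[H^2;\ J=j,\ H\ge2\big]\le4n^{-2-2F_j}.$$

The requests of step 3 have total weight at most $3s_kH^2$, and $s_k\Delta_j=cF_j$. So their expected weighted regret is at most $12mc\,n^{-2}\sum_jF_j4^{-F_j}$. By (9), the sum over all stages is at most $Cmc$.

*Cost of step 1.* We have $\mathbb EB_k\le3s_k^2$, so stage 0 contributes at most $2m\,\mathbb E\sqrt{2B_0}\le5mc$.

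Consider stage $k+1$, and let the pair $A=\{a,b\}$ and the margin $H$ be those produced at stage $k$. The length of stage $k$ guarantees that each later request has weight at most $s_k^{-1}\min\{1,4/H^2\}$. One round has regret

$$m(\Delta_a+\Delta_b)=m(2D_A+\Delta_2),$$

where $D_A=(\Delta_a+\Delta_b-\Delta_2)/2\ge0$ is the gap between the means of $\zeta_{\{1,2\}}$ and $\zeta_A$. The number $B_{k+1}$ is independent of the past and has mean at most $12s_k^2$. So the expected weighted regret of this step is at most

$$12m\Big(2s_k\,\mathbb ED_A+cF_2\,\mathbb E\min\{1,4/H^2\}\Big). \tag{11}$$

Apply (2) to the family of pairs, with $\hat Y=Y$, $s=s_k$, and $s'=s_k/2$. The resulting inequalities telescope:

$$\sum_{k\ge0}s_k\,\mathbb ED_A\le\frac2c\left(\ln\binom n2+\frac{c^2}2\right)\le3c .$$

If $H<F_2/2$, then $Y_j/Y_1>n^{-F_2}$ for some $j\ne1$. By (10) and Markov's inequality, this has probability at most $n^{3-F_2}$. Consequently, when $F_2>0$,

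$$\mathbb E\min\{1,4/H^2\}\le\min\big\{1,\ 16F_2^{-2}+2^{3-F_2}\big\}.$$

By (9), the second terms in (11) also sum to at most $Cmc$. This proves (5).

Finally, $\mathcal R_T=\sum_i\mathbb P(X_T\ge i)\,r_i$ by A3, and $\mathbb P(X_T\ge i)\le M(i)/i\le\sqrt{S_T/i}$. □

### Proof of Theorem 3

*Reduction to a prior.* As in [12], we pass to a Bayesian problem. Fix an integer $q$ and replace each cost by $\min\{\lfloor q\eta\rfloor/q,\,q\}$. This preserves A1 and A2 and lowers each mean by at most $2/q$. For the first $q$ requests, there are finitely many deterministic strategies that use these rounded observations, ignore arrival times, and choose controls among the $me_j$.

By the minimax theorem, some mixture of them has worst-case regret, for the rounded costs and the first $q$ requests, equal to the supremum of the Bayes regret over finitely supported priors. Returning to the true costs and to all requests adds at most $m\big(2\mathbb EX_T/q+\mathbb E(X_T-q)_+\big)$, which vanishes as $q\to\infty$. It therefore suffices to bound the Bayes regret for an arbitrary finitely supported prior.

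*The greedy strategy.* Let $\mathcal F_i$ be generated by the observations from the first $i$ requests. Choose $\theta(i)=me_j$, where $j$ minimizes $\mathbb E[\Delta_j\mid\mathcal F_i]$. Put

$$\varrho_i=\mathbb E\min_j\mathbb E[\Delta_j\mid\mathcal F_i],\qquad t_y=\#\{i\ge0:\varrho_i>y\}.$$

By Jensen's inequality the sequence $\varrho_i\in[0,1]$ is nonincreasing. Hence the regret averaged over the prior equals

$$m\sum_{i\ge0}\mathbb P(X_T>i)\,\varrho_i=m\int_0^\infty M(t_y)\,dy. \tag{12}$$

Let $N(s)$ be an independent Poisson number with mean $s^2$. Every probability vector $\hat p$ computed from $N(s)$ and the observations from the first $N(s)$ requests satisfies

$$\mathbb E\varrho_{N(s)}\le\mathbb E\langle\hat p,\Delta\rangle. \tag{13}$$

For each cost distribution, define $\Psi$ with $\zeta=\eta$ and $c=\sqrt{2\ln n}$. Let $\rho(s)$ be the prior average of $[\Psi((1-\varepsilon)s)-\Psi(s)]/(c\varepsilon s)$. The total decrease of $\Psi$ is at most $c^2$, so Frullani's formula gives

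$$\int_0^\infty\rho(s)\,ds\le\frac c\varepsilon\ln\frac1{1-\varepsilon}\le\frac c{1-\varepsilon}. \tag{14}$$

*Proof of (6).* Under a control $me_j$, a single coin with success probability $m$ decides whether anything is redirected. So among the first $N(s)$ requests, those without redirection form a complete sample whose size is Poisson with mean $(1-m)s^2$. Using its product weights in (2) and (13) gives $\mathbb E\varrho_{N(s)}\le\rho(s\sqrt{1-m})$.

Let $U_t$ be a sum of $t$ independent standard exponential variables, so that $\mathbb P(N(s)<t)=\mathbb P(\sqrt{U_t}>s)$. Integrating in $s$ and letting $\varepsilon\to0$ in (14), we obtain

$$\int_0^\infty\mathbb E\sqrt{U_{t_y}}\,dy=\int_0^\infty\mathbb E\varrho_{N(s)}\,ds\le\frac c{\sqrt{1-m}} .$$

For $t\ge1$, log-convexity of the gamma function gives $\mathbb E\sqrt{U_t}=\Gamma(t+\frac12)/\Gamma(t)\ge\sqrt{t-1/2}$. Also,

$$\frac{M(t)^2}{t-1/2}=\frac{M(t)^2}t+\frac{M(t)^2}{t(2t-1)}\le S_T+1 .$$

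Thus $M(t)\le\sqrt{S_T+1}\;\mathbb E\sqrt{U_t}$, and (12) yields (6).

*Proof of (7).* Now use all the observed costs:

$$\ln\hat Y_j=\sum_{i\le N(s)}\frac{O_j(i)}{1-\theta_j(i-1)}\ln\Big(1+\frac cs\eta_j(i)\Big).$$

Let $Y_j(s)$ be the product weights of the full, partly unobserved sample. Given $N(s)$ and the cost distribution, $\ln\hat Y_j-\ln Y_j(s)$ is a sum of martingale differences. At each request only one type contributes, with conditional variance at most $c^2m/(s^2(1-m))$. Hence

$$\mathbb E\sum_j\big(\ln\hat Y_j-\ln Y_j(s)\big)^2\le\frac{c^2m}{1-m},$$

and (2), (13) give

$$\mathbb E\varrho_{N(s)}\le\rho(s)+\frac2{\varepsilon s}\sqrt{\frac m{1-m}} .$$

Put $f(v)=\varrho_{\lfloor v^2\rfloor}$ and $s=(1-\varepsilon)v$. Monotonicity of $\varrho_i$ implies $f(v)\le\mathbb E\varrho_{N(s)}+\mathbb P(N(s)>v^2)$. Since $\mathbb E|N(s)-s^2|\le s$, the last probability is at most $s/(v^2-s^2)\le1/(2\varepsilon v)$. Therefore

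$$f(v)\le\rho\big((1-\varepsilon)v\big)+\frac\omega v,\qquad \omega=\frac9{2\varepsilon\sqrt{1-m}} .$$

Computing the area of $\{(v,y):\omega/v<y<f(v)\}$ in two ways and using (14), we get

$$\int_0^\infty\Big(\sqrt{t_y}-\frac\omega y\Big)_+dy=\int_0^\infty\Big(f(v)-\frac\omega v\Big)_+dv\le\frac c{(1-\varepsilon)^2}.$$

If $\sqrt{t_y}\ge\omega/(\varepsilon y)$, then

$$M(t_y)\le\sqrt{S_Tt_y}\le\frac{\sqrt{S_T}}{1-\varepsilon}\Big(\sqrt{t_y}-\frac\omega y\Big).$$

The remaining values of $y$ contribute to the integral in (12) at most

$$\int_0^\infty\mathbb E\min\Big\{X_T,\frac{\omega^2}{\varepsilon^2y^2}\Big\}\,dy=\frac{2\omega}\varepsilon\,\mathbb E\sqrt{X_T}.$$

Adding the two parts proves (7). □

### Proof of Corollary 1

(i) The lower bound is (3). For the upper bound, put $t_0=\lceil\ln n\rceil\le2\ln n$. The first $t_0$ requests contribute at most $mM(t_0)$. For the later ones, use (5) and $\mathbb P(X_T\ge i)\le M(i)/i$. The last assertion holds because a maximizer in Definition 1 satisfies $t\ge S_T$.

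(ii) If $m\to0$, combine (4) and (6). In the second case, use $\min\{x,t\}\ge x-x^2/(4t)$ and $\mathbb EX_T^2\le\Lambda(\Lambda+1)$. For $t=\lceil(\Lambda+1)/\kappa\rceil$ they give $M(t)\ge3\kappa\Lambda/4$. Hence $\mathbb E\sqrt{X_T}\le\sqrt\Lambda=O(\sqrt{S_T})$, and the second term in (7) is negligible for each fixed $\varepsilon$. Combine (4) and (7), and let $\varepsilon\to0$. □

### Proof of Proposition 2

Let $t$ be the largest even integer not exceeding $\Lambda/2$. Then $t\ge3\Lambda/8$, and $\mathbb P(X_T\ge t)\ge3/4$ by Chebyshev's inequality. Put $b=\sqrt{nt}$. Type 1 has the constant cost $\mu_1=b/(8t)\le1$. Every other cost equals $b$ with probability $b^{-2}$ and is zero otherwise. Its mean is $1/b\le\mu_1/2$.

Always $\sum_{j\ge2}(1-\theta_j)\ge n-2$. So the probability that no cost $b$ is observed in the first $t/2$ requests is at most $e^{-(n-2)/(2n)}<0.65$. Since $\mathbb Ez_1(t)=b/8$, we also have $\mathbb P(z_1(t)\ge b)\le1/8$. Thus, with probability at least $1/5$, some $j\ge2$ satisfies $z_j(i)>z_1(i)$ for all $t/2\le i<t$.

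On this event $\theta_j(i)\ge\theta_1(i)$, since otherwise exchanging the two coordinates would increase the maximized function. Hence $\theta_1(i)\le m/2$, and request $i+1$ has regret at least $m\mu_1/4$. It follows that

$$\mathcal R_T\ge\frac34\cdot\frac15\cdot\frac t2\cdot\frac{m\mu_1}4=\frac{3mb}{1280}\ge\frac{m\sqrt{n\Lambda}}{700}.\qquad\square$$

### Proof of Proposition 3

Hiding a gap in a rare event is standard for heavy tails [13]. Here we do it at $K=\lfloor\log_2n\rfloor$ time scales $t_k=(4n)^k$ at once.

Assign levels to the first $2^K$ types by a uniform random permutation. There are $2^{K-k}$ types of level $k$ for $k=1,\dots,K$, and one type of level $K+1$. The latter has the constant cost $1/2$. A type of level $k\le K$ also has cost $1/2$, except that with probability $1/t_k$ its cost drops by $\sqrt{t_k}/2$. Any remaining types have cost zero. All means are nonnegative, A2 holds, and level $k\le K$ has gap $1/(2\sqrt{t_k})$.

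Fix $k\le K$ and $i\le t_k$. Let $E$ be the event that no type of level above $k$ has a drop in the first $i-1$ requests. Then $\mathbb P(E)\ge1-nt_k/t_{k+1}=3/4$. Reveal to the server all costs of these requests, all levels below $k$, and whether $E$ occurred.

There are $h=2^{K-k}$ types of level $k$ and equally many of higher level. Let $h'$ count the types of level $k$ without a drop. This number is independent of $E$, and $\mathbb Eh'\ge h/e$.

On $E$, every type with a drop has level at most $k$. The $h+h'$ types of level at least $k$ without a drop have identical histories. By symmetry, each of them has level $k$ with conditional probability $h'/(h+h')\ge h'/(2h)$. So on $E$ every type has conditional expected gap at least $h'/(4h\sqrt{t_k})$. Unused budget costs $1/2$ per unit, which is more. Whatever the arrival times, the expected regret of request $i$ is therefore at least

$$\frac{3m}{16e\sqrt{t_k}}\ge\frac m{15\sqrt{t_k}} .$$

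Take a random constant intensity with $\lambda T=2t_k$ with probability $t_k^{-1/2}$, $k=1,\dots,K$, and $\lambda T=1$ otherwise. Summing two geometric series gives

$$M(t)\le1+\sum_k\min\big\{2\sqrt{t_k},\ t/\sqrt{t_k}\big\}\le6\sqrt t,$$

so $S_T\le36$. By Chebyshev's inequality, $\mathbb P(X_T\ge t_k)\ge\frac34t_k^{-1/2}$. Each of the $K$ disjoint ranges $t_k/2<i\le t_k$ thus contributes at least $m/40$ to the regret. □
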